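# Color Refinement in Two Power Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement finds the coarsest equitable partition of a graph. Kersting, Mladenov, Garnett and Grohe proved that this partition is reached after a linear number of iterations, each of which multiplies by the adjacency matrix $A$, or computes PageRank vectors, and clusters the result. We reduce the number of multiplications from linear to two. For every undirected graph with real weights, polynomially many arithmetic operations recover the partition from a random vector $x$ and its power iterates $Ax$ and $A^2x$, with no other access to the graph. One multiplication is not enough, and deterministic methods need linearly many. The result extends to rounded iterates and to two personalized PageRank vectors. For the original PageRank clustering algorithm with a generic damping factor, we halve the iteration bound to $n/2$, which on weighted graphs is sharp up to an additive 2.

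## Introduction

Symmetries of a graph help to test isomorphism and to shrink the models built on the graph. The standard first step in looking for them is color refinement (**CR**): *start with a single color class, and keep separating vertices that send different total edge weight into some current class, until no class splits.* The outcome is the *coarsest equitable partition* (**CEP**). It underlies graph kernels (Shervashidze et al. 2011), lifted inference (Ahmadi et al. 2013) and the compression of linear programs (Grohe et al. 2013).

Kersting et al. (2014) expressed CR through matrix products. By their Theorem 2, a conditional gradient method, CGCR, reaches the CEP of a weighted graph in a linear number of iterations, each of which clusters the rows of a product $AB$. Their Theorem 4 gives the same bound for PICGCR, which clusters personalized PageRank vectors and builds on (Boldi et al. 2006).

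Later work has kept the linear bound. Kiefer and McKay (2020) showed that CR needs $n-1$ rounds for infinitely many orders $n$. Scholkemper and Schaub (2022) studied graphs that are accessible only through products $x\mapsto Ax$, and their algorithm for this setting follows the rounds of CR. So does the randomized algorithm of Biondi, Tribastone and Tschaikowski (2026), which spends one product per round. A constant number of products is known to suffice for *random* graphs (Verbitsky and Zhukovskii 2023). For arbitrary real weights we know of no worst-case bound below linear, although $n$ products reveal the whole matrix. Is finding the CEP really as demanding as learning the graph?

We show that two products suffice. Equitability can be tested by one linear equation whose coefficients depend only on $x$, $Ax$ and $A^2x$, and lattice reduction solves this equation in polynomial time. This has several consequences. The same three vectors determine *all* equitable partitions. The iteration of PICGCR can be replaced by two PageRank vectors, which together with the degrees even determine the automorphism group. Finally, two is the exact randomized complexity of the problem in the matrix-vector query model of Sun et al. (2019).

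We count accesses to $A$. The algorithm works with long numbers and does not compete with quasi-linear CR (Berkholz, Bonsma, and Grohe 2013) on an explicitly stored graph. Also, if the weights are integers of known size, one product with rapidly growing entries spells out $A$. This shortcut is unavailable for real weights, where two products leave almost all of the $\binom n2$ degrees of freedom undetermined.

After fixing notation, we determine how far clustering can go. We then develop the two-product algorithm and its variants, and close with matching lower bounds. Proofs are deferred to the appendix.

## Weighted Graphs and Equitable Partitions

A weighted graph on $n\ge2$ vertices is a symmetric matrix $A$ with nonnegative real entries and zero diagonal. Its degrees are the row sums, and $C$ is the diagonal matrix of degrees. We write $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, $\|X\|_F$ for the associated norm, $\|X\|_{\max}$ for the largest absolute entry, and $[X,Y]=XY-YX$.

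Let $\mathcal P$ be a partition of the vertices, and let the columns of $B$ be the indicator vectors of its classes. They span the *partition space* $V_{\mathcal P}$, and
$$D_{\mathcal P}=B(B^TB)^{-1}B^T$$
is the orthogonal projection onto it. The partition is *equitable* if $AV_{\mathcal P}\subseteq V_{\mathcal P}$. Since $A$ is symmetric, this is equivalent to
$$[A,D_{\mathcal P}]=0, \tag{1}$$
which says that $D_{\mathcal P}$ is a fractional automorphism (Ramana, Scheinerman, and Ullman 1994; Godsil 1997). An automorphism is a permutation matrix that commutes with $A$. These notions, and CR itself, apply to every real symmetric matrix.

Except in Theorem 3, products with $A$ are exact, and an arithmetic operation or comparison of real numbers costs one step. All integers in our computations have polynomially many bits.

## Clustering Power Iterations

Let the graph be connected and put $M=AC^{-1}$. For a damping factor $0<\alpha<1$, the PageRank vector with preference $v$ is $\Pi v$, where
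$$\Pi=(1-\alpha)(I-\alpha M)^{-1}.$$
PICGCR starts from the one-class partition and repeatedly groups the vertices that have equal rows in $\Pi B$. Normalizing the columns of $B$ makes no difference. Connectivity matters: on the disjoint union of $K_3$ and $K_4$, the first PageRank vector is constant.

We count iterations until the CEP first appears. CR may gain just one class in each round. PICGCR gains at least two in every iteration but the last.

**Theorem 1.** *Consider a connected weighted graph whose CEP has $c$ classes. For all but at most $n^4$ values of $\alpha$, PICGCR reaches the CEP within $c/2\le n/2$ iterations. For every $n\ge16$ divisible by 4, there is a weighted graph on which it needs at least $n/2-2$ iterations, and an unweighted graph on which it needs at least $n/4-1$, for every $\alpha$.*

Intuitively, the walks from the current classes generate an invariant subspace, which adds one dimension. Clustering then either finishes or leaves that subspace, which adds another. That walks alone can miss the CEP is classical (Powers and Sulaiman 1982). Our examples make this happen in iteration after iteration, the unweighted one by the cancellation pattern of the Creutz (1999) ladder.

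To get below a linear bound, we therefore have to read the iterates in a different way.

## Two Power Iterations for Color Refinement

Suppose that we know two vectors $x,y$ and their images $Ax,Ay$. Then we know
$$W=(Ax)y^T-x(Ay)^T,\qquad\text{and}\qquad \langle W,Z\rangle=x^T[A,Z]\,y \tag{2}$$
for every matrix $Z$. As in the test of Freivalds (1979), random vectors thus check whether $Z$ commutes with $A$. The point is that $Z$ may be chosen after the products have been made.

We may even take $y=Ax$. For symmetric $Z$ this gives
$$\langle W,Z\rangle=-\tfrac12\,x^T[A,[A,Z]]\,x, \tag{3}$$
and the double commutator vanishes only if $[A,Z]$ does. Write $z(X)=\sum_{u\in X}z_u$ and put $Z=D_{\mathcal P}$. For almost every $x$, a partition is then equitable exactly when
$$\sum_{X\in\mathcal P}\frac{(Ax)(X)^2-x(X)\cdot(A^2x)(X)}{|X|}=0 . \tag{4}$$
For example, take a path on three vertices with edge weights $p,q$, and put its two ends into one class. The left side of (4) is
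$$\tfrac12(p-q)\big((x_1-x_3)(px_1+qx_3)-(p-q)x_2^2\big),$$
which vanishes identically if and only if $p=q$.

There are too many partitions to try them all. However, $n!\,D_{\mathcal P}$ is an integer matrix, so each solution of (4) gives a short integer relation among the entries of $W$. We compute a basis of relations that generates all the short ones. We then build an integer *surrogate* $\tilde A$ that commutes with this basis, and run CR on $\tilde A$. That run may take many rounds, but it never touches $A$.

Lattice reduction is the standard tool for integer relations (Lenstra, Lenstra, and Lovász 1982; Håstad et al. 1989), and our repeated scaling and rounding follows Frank and Tardos (1987). It has also been used to recover discrete signals from very few precise measurements (Lagarias and Odlyzko 1985; Gamarnik and Zadik 2018). In our setting the measured matrix is continuous and cannot be recovered. The discrete objects are the matrices that commute with it.

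The algorithms use the constants
$$N=n^2,\quad H=n\cdot n!,\quad R=2^NnH,\quad L=2^{n+2}(3R)^N,\quad Q=4n^3R^N,$$
each of which has $\mathcal O(n^4)$ bits.

> **Algorithm 1:** Prune$(Z_1,\dots,Z_r;\,S)$, for integer matrices with $Z_1,\dots,Z_r$ independent
> 1. Compute an LLL-reduced basis $b_1,\dots,b_r$ of the lattice generated by the vectors $(Z_i,\langle S,Z_i\rangle)\in\mathbb Z^{N+1}$.
> 2. Let $j$ be the last index whose Gram–Schmidt vector has $\|b_j^*\|\le2nH$, or $0$ if there is none.
> 3. **Return** the matrix parts of $b_1,\dots,b_j$.

> **Algorithm 2:** Surrogate$(W,\Lambda)$, where $\Lambda$ consists of all integer matrices or of all symmetric ones
> 1. Let $(Z_i)$ be the standard basis of $\Lambda$.
> 2. **While** some $\langle W,Z_i\rangle\ne0$:
>    - project $W$ orthogonally onto the span of the $Z_i$, and scale the result to a matrix $W'$ with $\|W'\|_{\max}=Q$;
>    - round $W'$ to an integer matrix $S$, and replace $(Z_i)$ by Prune$((Z_i);S)$.
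> 3. Compute an integer basis $X_1,\dots,X_s$ of the space $\mathcal A$ of symmetric matrices that commute with every $Z_i$.
> 4. **Return** $\tilde A=\sum_iK^{i-1}X_i$, where $K=1+2H\max_i\|X_i\|_{\max}$.

> **Algorithm 3:** Two-Step Color Refinement
> 1. Draw $x$ uniformly from $\{1,\dots,L\}^n$. Compute $y=Ax$ and $Ay$.
> 2. Form $W$ by (2), and compute $\tilde A$ by Alg. 2 with the symmetric lattice.
> 3. **Return** $\tilde A$ and its CEP.

**Theorem 2.** *Let $A$ be any real symmetric matrix. Alg. 3 makes two products with $A$ and takes a number of further steps that is polynomial in $n$ alone. With probability at least $1-2^{-n}$, the integer matrix $\tilde A$ has exactly the same equitable partitions as $A$. In particular, the algorithm returns the CEP of $A$. If $x$ is drawn from any distribution with a density, this holds with probability 1.*

Since all equitable partitions are preserved, the same two products give the coarsest equitable refinement of every initial coloring.

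The theorem also applies to an unknown graph filter $f(A)$, the setting of Scholkemper and Schaub (2022). If $f$ is injective on the spectrum of $A$, then $f(A)$ and $A$ have the same eigenspaces and commute with the same matrices. Hence three snapshots $x$, $f(A)x$, $f(A)^2x$ of a linear process determine the CEP, without knowledge of either $f$ or the graph.

## Rounded and PageRank Based Color Refinement

Polynomially many leading bits of the iterates already suffice, once we fix a tolerance.

**Theorem 3.** *There is a polynomial $p$ with the following property. Let $A$ be symmetric with $\|A\|_{\max}\le1$, let $0<\varepsilon<1$, and draw $x$ as in Alg. 3. Suppose that we are given $x$, together with $Ax$ and $A^2x$ up to entrywise error $\varepsilon^22^{-p(n)}$. With $\mathrm{poly}(n,\log(1/\varepsilon))$ bit operations we can compute a partition $\mathcal P$ that, with probability at least $1-2^{-n}$, is at least as coarse as the CEP and satisfies $\|[A,D_{\mathcal P}]\|_F\le\varepsilon$.*

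The output is therefore the CEP as soon as $\varepsilon$ is below the commutator norm of every inequitable partition.

A PageRank vector also supplies a pair $(x,Ax)$. Two independent preferences allow us to drop the symmetry of $Z$, and so to capture permutation matrices as well.

**Theorem 4.** *Consider a weighted graph without isolated vertices, and any $0<\alpha<1$. Let $v,v'$ be independent and uniform in $\{1,\dots,L\}^n$. From $\alpha$, the degrees, $v$, $v'$, $\Pi v$ and $\Pi v'$, polynomially many steps compute an integer matrix that, with probability at least $1-2^{-n}$, has the same equitable partitions and the same automorphisms as the graph.*

So the linearly many rounds of PageRank computations in PICGCR can be replaced by one round with two vectors.

## Two Random Products Are Necessary

An algorithm may now multiply $A$ by arbitrary real vectors, chosen adaptively, and may compute without any time limit.

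**Theorem 5.** *Let $n\ge6$.*

*(a) For every randomized algorithm that makes one product, there is a weighted graph whose CEP it finds with probability at most $(119/120)^{\lfloor n/6\rfloor}$.*

*(b) Every deterministic algorithm that finds the CEP of all weighted graphs makes at least $\lfloor n/2\rfloor-1$ products on one of them.*

Thus neither the second product nor the randomness can be removed from Theorem 2.

## Conclusions

Clustering PageRank vectors reaches the CEP in $n/2$ iterations, and on weighted graphs it cannot do substantially better. Yet all equitable partitions are already encoded in the first two power iterates of a random vector, and can be extracted from them in polynomial time.

Our results are theoretical, and we report no experiments. It would be useful to lower the required precision. We also leave open the exact constant of Theorem 1 for unweighted graphs, and the case of directed graphs refined by out-neighbors only, where equitability is no longer a commutation relation.

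## Appendix

**Proof of Theorem 1:** *Upper bound.* Let $V_0$ be spanned by $\mathbf 1$. Put $\mathcal K_k=\sum_{j\ge0}M^jV_k$, and let $V_{k+1}$ be the smallest partition space that contains $\mathcal K_k$.

Let $V^*$ be the space of the CEP. Degrees are constant on its classes, so $V^*$ is $M$-invariant, and by induction $V_k\subseteq V^*$.

Suppose that $V_k$ is $M$-invariant. Then it contains the limit of $((I+M)/2)^j\mathbf 1$, which by connectivity is a positive multiple of the degree vector. Hence $CV_k=V_k$ and $AV_k=MCV_k\subseteq V_k$. So $V_k$ is equitable, and $V_k=V^*$.

Consequently, if $V_{k+1}\ne V^*$, then neither $V_k$ nor $V_{k+1}$ is $M$-invariant. As $\mathcal K_k$ is invariant, we get
$$V_k\subsetneq\mathcal K_k\subsetneq V_{k+1}.$$
Let $k^*$ be the first index with $V_{k^*}=V^*$. If $k^*\ge1$, then $c\ge1+2(k^*-1)+1=2k^*$.

It remains to see that PICGCR follows this sequence. Since $\Pi V_k\subseteq\mathcal K_k$, it never separates a pair that $V_{k+1}$ keeps together. If $V_{k+1}$ separates $u,v$, then $(e_u-e_v)^TM^j\mathbf 1_X\ne0$ for some $j$ and some class $X$ of $V_k$. The function
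$$\alpha\mapsto(e_u-e_v)^T(I-\alpha M)^{-1}\mathbf 1_X$$
is then nonzero, and by Cramer's rule it has at most $n-1$ zeros. Excluding these zeros for all $k\le k^*$ and all pairs removes at most $(n/2+1)\binom n2(n-1)\le n^4$ values of $\alpha$.

*A criterion for lower bounds.* Let $U_0\subset U_1\subset\dots\subset U_\ell$ be partition spaces, with an $M$-invariant space between each $U_k$ and $U_{k+1}$. Then $\Pi U_k\subseteq U_{k+1}$ for every $\alpha$. By induction, the $k$th partition space of PICGCR lies in $U_k$. If $V^*\not\subseteq U_{\ell-1}$, at least $\ell$ iterations are needed.

*The weighted example.* Let $n=4s+4$. Take two vertices $z,z'$ and a set $T$ made of two sides of $2s+1$ vertices each. For $k=1,\dots,2s$, choose fresh vertices $a_k,b_k$ in one side, alternating the side with $k$. Let $T_k\neq\emptyset$ be what is left of that side after this choice, and define
$$w_k=e_{a_k}-e_{b_k},\qquad u_k=e_{a_k}+e_{b_k}-\tfrac2{|T_k|}\mathbf 1_{T_k}.$$
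These vectors are orthogonal to each other and to the indicators of both sides. With $J$ the all-ones matrix, let the weights within $T$ be
$$\beta(J-I)+\sum_{k=1}^{2s-1}\big(u_kw_{k+1}^T+w_{k+1}u_k^T\big).$$
Join $z$ to $T$ with weights $\beta\mathbf 1_T+w_1$, and $z'$ to $T$ with weights $2\beta\mathbf 1_T-w_1$. The diagonal is zero, because $u_k$ and $w_{k+1}$ are supported on different sides. For large $\beta$ all the specified edge weights are positive.

The vertices of $T$ have degree $\beta(|T|+2)$, while $z$ and $z'$ have degrees $\beta|T|$ and $2\beta|T|$. So $z,z'$ are singletons of the CEP, and the weights to $z$ single out $a_1$ and $b_1$. Suppose that $a_i,b_i$ are singletons for all $i\le k$, where $k<2s$. Every other $v\in T$ sends weight $2\beta+2w_{k+1}(v)$ to $\{a_k,b_k\}$, which singles out $a_{k+1}$ and $b_{k+1}$. Hence $w_{2s}\in V^*$.

Let $U_k$ be spanned by $e_z$, $e_{z'}$, the two side indicators, and $w_i,u_i$ for $i\le k$. This is a partition space, and $w_{2s}\notin U_{2s-1}$. We have $AU_0\subseteq U_0+\mathbb Rw_1$ and
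$$Aw_1=-\beta w_1+2(e_z-e_{z'}),$$
$$Au_k=-\beta u_k+\|u_k\|^2w_{k+1},\qquad Aw_{k+1}=-\beta w_{k+1}+2u_k\qquad(1\le k<2s).$$
So $U_k+\mathbb Rw_{k+1}$ is $A$-invariant. It is spanned by eigenvectors of $C$, and hence is $M$-invariant too. The criterion gives $2s=n/2-2$ iterations.

*The unweighted example.* Let $n=4\ell+4$ with $\ell\ge3$. For $k=1,\dots,\ell$, layer $k$ has the four vertices $(k,\sigma,\tau)$ with $\sigma,\tau=\pm1$. Join $(k,\sigma,\tau)$ to $(k+1,\sigma',\tau')$ when $\sigma'=\tau$. Add four hubs. The hubs $z_\pm$ are joined to all layer vertices with $\sigma\tau=\pm1$, and the hubs $y_\pm$ to the vertices of layer 1 with $\sigma=\pm1$. Finally, add the edge $z_+y_+$.

The hubs $z_+,z_-,y_-$ have unique degrees. Layer 1 is the set of vertices of degree 4, and $y_+$ is its only neighbor of degree 3. So in the CEP the hubs are singletons. The layers are unions of classes, as they are given by the distance from layer 1 after deleting the hubs. The hubs reveal $\sigma\tau$ everywhere and $\sigma$ on layer 1. Knowing $\sigma$ on one layer reveals $\tau$ there, and hence $\sigma$ on the next layer. Thus the CEP is discrete.

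Let $\sigma_k,\tau_k$ be the coordinate functions on layer $k$, extended by zero. Let $U_k$ be the space of the partition in which the hubs and the vertices of the first $k$ layers are singletons, and each later layer is split by $\sigma\tau$. Then $AU_0\subseteq U_0+\mathbb R\sigma_1$. Up to vectors supported on the hubs,
$$A\sigma_k=2\tau_{k-1},\qquad A\tau_k=2\sigma_{k+1},$$
where $\tau_0=\sigma_{\ell+1}=0$. Degrees are constant on layers, so $U_k+\mathbb R\sigma_{k+1}$ is $M$-invariant. The criterion gives $\ell=n/4-1$ iterations. ∎

The next three proofs share two lemmas. The first is a quantitative form of the lemma of Schwartz (1980) for quadratic forms.

**Lemma 1.** *Let $F\ne0$ be a real symmetric $m\times m$ matrix, and let $x$ be uniform in $\{1,\dots,L\}^m$. Then $|x^TFx|<\|F\|_{\max}/4$ with probability at most $4/L$.*

*Proof.* Put $q(x)=x^TFx$ and $\mu=\|F\|_{\max}$. For $u\ne v$ we have $2F_{uv}=q(e_u+e_v)-q(e_u)-q(e_v)$. So some direction $d$ of the form $e_u$ or $e_u+e_v$ has $|q(d)|\ge\mu/2$.

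At most $2L^{m-1}$ lines of direction $d$ cover the grid. On each of them, $q$ is a quadratic polynomial in an integer parameter, with leading coefficient $q(d)$. By Lagrange interpolation at any three distinct integers, $|q(d)|$ is at most $\frac12+1+\frac12=2$ times the largest of the three absolute values. Hence each line contains at most two grid points with $|q|<\mu/4$. ∎

We use the following theorem of Lenstra, Lenstra, and Lovász (1982). Given linearly independent integer vectors, one can compute in polynomial time a basis $b_1,\dots,b_r$ of the lattice they generate such that $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ whenever $i\le j$.

**Lemma 2.** *Let $W'$ be a real matrix with $\|W'-S\|_{\max}\le1$. Prune runs in polynomial time and returns linearly independent members of its input lattice with two properties.*

*(i) They generate every $Z$ in the input lattice that has $\|Z\|_F\le H$ and $\langle W',Z\rangle=0$.*

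*(ii) Each returned $Z$ has $\|Z\|_F\le R$ and $|\langle W',Z\rangle|\le2nR$.*

*Proof.* Note that $\|W'-S\|_F\le n$. For $Z$ as in (i), this gives $|\langle S,Z\rangle|\le nH$, so $(Z,\langle S,Z\rangle)$ has norm at most $2nH$. A lattice vector whose last nonzero coefficient belongs to $b_i$ has norm at least $\|b_i^*\|$. By the choice of $j$, our vector is therefore generated by $b_1,\dots,b_j$.

For $i\le j$ we have $\|b_i\|\le2^{(N-1)/2}\cdot2nH\le R$. So the matrix part $Z$ of $b_i$ satisfies $\|Z\|_F\le R$ and $|\langle S,Z\rangle|\le R$. Hence $|\langle W',Z\rangle|\le R+nR\le2nR$. ∎

**Proof of Theorem 2:** *Short relations commute with $A$.* For symmetric $Z$, let
$$F_Z=[A,[A,Z]]=A^2Z-2AZA+ZA^2 .$$
This matrix is symmetric. With $y=Ax$, equation (2) reads $\langle W,Z\rangle=x^T(AZA-ZA^2)x$, and symmetrizing gives (3). The map $Z\mapsto[A,Z]$ is self-adjoint, so
$$\|[A,Z]\|_F^2=\langle Z,F_Z\rangle\le n\|Z\|_F\|F_Z\|_{\max}.$$
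There are at most $(3R)^N$ integer matrices of norm at most $R$. Apply Lemma 1 to each nonzero $F_Z$ that arises from a symmetric one. With probability at least $1-4(3R)^N/L=1-2^{-n}$, we obtain
$$\|[A,Z]\|_F^2\le8nR\,|\langle W,Z\rangle|\quad\text{for all symmetric integer }Z\text{ with }\|Z\|_F\le R. \tag{5}$$
In this proof we only need the consequence that, for these $Z$,
$$\langle W,Z\rangle=0\ \Longrightarrow\ [A,Z]=0. \tag{6}$$
If $x$ has a density, (6) holds almost surely, since $x$ avoids the zero sets of finitely many nonzero polynomials.

*The loop of Alg. 2.* Let $\mathcal Z$ be the set of $Z\in\Lambda$ with $\|Z\|_F\le H$ and $[A,Z]=0$. By (2), all of them are orthogonal to $W$. On the span of the current $Z_i$, orthogonality to $W$ and to $W'$ are equivalent. By Lemma 2 and induction, the $Z_i$ therefore always have norm at most $R$ and generate a lattice that contains $\mathcal Z$.

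We claim that each pass lowers the rank $r$. Otherwise the new matrices $Z_1,\dots,Z_r$ span the old space, which contains $W'$. Then $W'=\sum_i\langle W',Z_i\rangle Z_i^\vee$, where $(Z_i^\vee)$ is the dual basis in that space. The norm of $Z_i^\vee$ is the volume spanned by the other $r-1$ basis matrices, divided by the volume spanned by all $r$. The first volume is at most $R^{r-1}$. The second is at least 1, because the Gram determinant is a positive integer. Lemma 2(ii) now yields
$$Q\le\|W'\|_F\le r\cdot2nR\cdot R^{r-1}\le2n^3R^N<Q,$$
a contradiction.

So the loop ends after at most $N$ passes, with $\langle W,Z_i\rangle=0$ for all $i$. By (6), every $Z_i$ commutes with $A$. That is, $A\in\mathcal A$.

*The surrogate.* Let $Z$ be an integer matrix with $\|Z\|_{\max}\le n!$. The entries of $[X_i,Z]$ are integers of absolute value at most $2H\|X_i\|_{\max}<K$. A sum $\sum_iK^{i-1}c_i$ with integers $|c_i|<K$ vanishes only if all $c_i$ vanish. Therefore
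$$[\tilde A,Z]=0\iff Z\text{ commutes with all of }\mathcal A. \tag{7}$$
Take $Z=n!\,D_{\mathcal P}$. This is a symmetric integer matrix with $\|Z\|_{\max}\le n!$ and $\|Z\|_F\le H$.

If $\mathcal P$ is equitable for $A$, then $Z\in\mathcal Z$ by (1). So $Z$ is a combination of the $Z_i$, and it commutes with $\tilde A$. Conversely, if $\mathcal P$ is equitable for $\tilde A$, then (7) and $A\in\mathcal A$ give $[A,Z]=0$. The two matrices thus have the same equitable partitions.

*Running time.* The projection in Alg. 2 applies a rational matrix of polynomial bit size to $W$. Each entry of $W'$ is rounded by binary search with $\mathcal O(\log Q)$ comparisons. The inputs of Prune have entries bounded by $R$ and $Q$, whatever the weights are. The space $\mathcal A$ is defined by an integer linear system of polynomial bit size, so the $X_i$ and $\tilde A$ are computable in polynomial time. The same holds for the CEP of $\tilde A$. ∎

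**Proof of Theorem 3:** Assume (5). Let $Q'$ be a positive integer, to be fixed below. The entries of $W$ are
$$(Ax)_u(Ax)_v-x_u(A^2x)_v,$$
with $|x_u|\le L$ and $|(Ax)_u|\le nL$. Errors of at most $\delta\le1$ in the iterates change them by at most $4nL\delta$. If $\delta\le1/(8nLQ')$, rounding therefore gives an integer matrix $S$ with $\|Q'W-S\|_{\max}\le1$.

Call Prune once, with this $S$ and the standard basis of the symmetric integer matrices. Apply steps 3 and 4 of Alg. 2 to the returned $Z_i$, and output the CEP $\mathcal P$ of $\tilde A$.

Let $D$ be the projection of the CEP of $A$. By (2) and Lemma 2(i), the $Z_i$ generate $n!\,D$. So the CEP of $A$ is equitable for $\tilde A$, and $\mathcal P$ is at least as coarse.

By Lemma 2(ii), $|\langle W,Z_i\rangle|\le2nR/Q'$. Then (5) gives
$$\|[A,Z_i]\|_F\le4nR/\sqrt{Q'}.$$
Let $\Gamma$ be the matrix of the linear map $X\mapsto([X,Z_i])_i$, where a symmetric $X$ is represented by its upper triangle. Its kernel is $\mathcal A$. It has polynomially many entries, all integers of size $\mathcal O(R)$.

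The product of the nonzero eigenvalues of $\Gamma^T\Gamma$ is a positive integer, being a coefficient of the characteristic polynomial up to sign. There are at most $N$ such eigenvalues, each at most $\|\Gamma\|_F^2$. So every nonzero singular value of $\Gamma$ is at least $2^{-\mathrm{poly}(n)}$. It follows that some $A'\in\mathcal A$ has
$$\|A-A'\|_F\le2^{g(n)}/\sqrt{Q'},$$
for a fixed polynomial $g$ that does not depend on $Q'$.

By (7), $D_{\mathcal P}$ commutes with $A'$. Hence $\|[A,D_{\mathcal P}]\|_F\le2\|A-A'\|_F$, which is at most $\varepsilon$ for $Q'=\lceil4^{g(n)+1}/\varepsilon^2\rceil$. With this choice, the condition on $\delta$ holds for $\delta=\varepsilon^22^{-p(n)}$ and a suitable polynomial $p$. All numbers have $\mathrm{poly}(n,\log(1/\varepsilon))$ bits. ∎

**Proof of Theorem 4:** Put $x=C^{-1}\Pi v$ and $y=C^{-1}\Pi v'$. The PageRank equation gives
$$Ax=\big(\Pi v-(1-\alpha)v\big)/\alpha,$$
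and likewise for $Ay$. So we can form $W$ as in (2).

We have $x=Yv$ and $y=Yv'$ with $Y=(1-\alpha)(C-\alpha A)^{-1}$. This matrix exists by strict diagonal dominance, and it is symmetric and invertible. Therefore
$$\langle W,Z\rangle=v^TY[A,Z]Yv'$$
is a nonzero quadratic form in the $2n$ variables $(v,v')$ whenever $[A,Z]\ne0$. By Lemma 1 and the same union bound as before, with probability at least $1-2^{-n}$ the implication (6) holds for *all* integer $Z$ of norm at most $R$.

Run Alg. 2 with $\Lambda=\mathbb Z^{n\times n}$. The rest of the proof of Theorem 2 applies unchanged. Its argument for $n!\,D_{\mathcal P}$ now also applies to permutation matrices, which lie in $\Lambda$ and satisfy the same two norm bounds. ∎

**Proof of Theorem 5:** *(a)* We define a random graph. Form $\lfloor n/6\rfloor$ groups of six vertices, with no edges between groups, and leave the remaining vertices isolated. In each group, independently, do the following.

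- Assign the names $u,v,a,b,w,w'$ uniformly at random.
- The transposition $(u\,v)$ has 11 orbits on the 15 edges. Give each orbit an independent uniform weight in $[1,2]$, and call the result $A_0$.
- Draw a fair bit $\sigma$, and use the weights $A_0+\sigma E/100$, where
$$E=(e_u-e_v)(e_a-e_b)^T+(e_a-e_b)(e_u-e_v)^T.$$

If $\sigma=0$, the transposition is an automorphism, so $u,v$ share a class of the CEP. If $\sigma=1$, they have different weights to $a$, whose degree is almost surely unique. So the CEP and the names almost surely determine all the bits.

By averaging, it suffices to consider a fixed query $x$. We reveal the names for free and bound the probability of guessing all bits.

Call a group *favorable* if $w,w'$ carry its two largest values of $|x|$ and $|x_a-x_b|\le|x_u-x_v|$. This has probability at least $\frac1{15}\cdot\frac12=\frac1{30}$. For a favorable group we construct a symmetric matrix $G$ with zero diagonal, invariant under $(u\,v)$, such that
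$$Gx=Ex\qquad\text{and}\qquad\|G\|_{\max}\le4.$$
Let $m=\min(|x_w|,|x_{w'}|)$. If $m=0$, then $Ex=0$ and $G=0$ will do. Otherwise choose $|\rho|\le1$ with $x_a-x_b=\rho(x_u-x_v)$, and put $G_1=-2\rho(e_ue_v^T+e_ve_u^T)$. Then
$$t:=Ex-G_1x=(x_u-x_v)(e_a-e_b)+\rho(x_u+x_v)(e_u+e_v).$$
The vector $t$ is invariant under $(u\,v)$, its entries are at most $2m$ in absolute value, and $|t^Tx|\le8m^2$. Define
$$G_2=\sum_{z\in\{w,w'\}}\frac{te_z^T+e_zt^T}{2x_z}-\frac{t^Tx}{2x_wx_{w'}}\big(e_we_{w'}^T+e_{w'}e_w^T\big).$$
Multiplying out gives $G_2x=t$. As $G_1$ and $G_2$ have disjoint supports, $G=G_1+G_2$ has the required properties.

For $\sigma=1$ the answer in this group is thus $(A_0+G/100)x$. Adding $G/100$ shifts each of the 11 uniform weights by at most $0.04$. So the answers for $\sigma=0$ and $\sigma=1$ are within total variation distance $0.44$, and $\sigma$ can be guessed with probability at most $3/4$.

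Averaged over the names, the best success probability for one group is at most $1-\frac1{30}\cdot\frac14=\frac{119}{120}$. The triples of names, bit and answer are independent across groups. Hence the optimal probability of guessing all bits is the product of the optimal probabilities for the groups.

*(b)* Let $X$ be a set of $h=\lfloor n/2\rfloor$ vertices. Put $\gamma_u=1$ on $X$, and give the other vertices the values $2,3,\dots$. Let $A_{uv}=\gamma_u+\gamma_v$ for $u\ne v$. The degree of $u$ is $(n-2)\gamma_u+\sum_v\gamma_v$, so the CEP consists of $X$ and singletons.

Suppose that the algorithm makes at most $h-2$ products on $A$. There is a nonzero vector $z$ supported on $X$ that is orthogonal to $\mathbf 1$ and to all queries. There is also a nonzero vector $z'$ supported outside $X$ that is orthogonal to all queries. For small $\eta>0$, the matrix
$$A+\eta\,(zz'^T+z'z^T)$$
is a weighted graph that gives the same answers, and hence the same output. In this graph, any vertex $s$ with $z'_s\ne0$ has unequal weights to the members of $X$. So the output is not equitable. ∎
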